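\documentclass[10pt]{article}
\usepackage[body={6.4in,8.7in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\He}{H_\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\thh}{\widehat{\theta}_t}
\newcommand{\Mh}{\widehat{M}_t}
\newcommand{\aDkS}{\alpha_{\mathrm{D}k\mathrm{S}}}
\newcommand{\aD}{\alpha^{\mathrm{D}}_t}
\newcommand{\aS}{\alpha^{\mathrm{S}}_t}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\SAQM}{\texttt{SAQM}}

\title{A Short Proof of the Sample Complexity Bound for\\ Multiple-arm Identification with Full-bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \SAQM, the polynomial-time algorithm of Kuroki, Xu, Miyauchi, Honda and Sugiyama for finding the best $k$ of $n$ arms from noisy sums of rewards. The known proof of its sample complexity bound rests on a reduction to the densest $k$-subgraph problem. We give a short proof that does not use this reduction. The key observation is that one eigenvalue of the design matrix determines the widest confidence interval, up to a factor that the original analysis already treats as a constant. The proof covers both the original value of the approximation ratio in the stopping rule and a sharper value, for which the factor $n^{1/4}k^3$ in the bound drops to $k$. We also make explicit three qualifications that the printed bound needs, and show by examples that they cannot be omitted.
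\end{abstract}

\section{Introduction}

In \emph{pure exploration} for the multi-armed bandit, an agent samples arms until it can confidently name the best one~\cite{EMM}, or the best $k$ of them~\cite{KTAS}. Under \emph{full-bandit} feedback, the agent pulls a set of $k$ arms, called a \emph{super-arm}, and sees only the total reward. This is a linear bandit, so the static allocation method of Soare et al.~\cite{SLM} applies. However, its stopping rule searches over all $K=\binom nk$ super-arms.

Kuroki et al.~\cite{KXMHS} replaced this search by an approximation algorithm built on the \emph{densest $k$-subgraph problem} (D$k$S). Their main theorem~\cite[Theorem~3]{KXMHS} states that, with probability at least $1-\delta$, the resulting algorithm \SAQM{} returns an $\varepsilon$-optimal super-arm after $O(P)$ samples, where
\begin{equation}\label{eq:P}
P=k^2\He\Bigl(n^{1/4}k^3\log\frac n\delta+\log\Bigl(n^{1/8}k^3\He\Bigl(n^{1/4}k^3\He+\log\frac n\delta\Bigr)\Bigr)\Bigr)
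\end{equation}
and $\He$ is the problem complexity defined below. Their proof uses three lemmas on an auxiliary weighted graph, the D$k$S algorithm of Bhaskara et al.~\cite{BCCFV}, and a bound on a condition number. The survey~\cite{KHS} describes the same route, and we know of no other proof.

Later work designed different, adaptive algorithms. Rejwan and Mansour~\cite{RM} sample according to Hadamard matrices, and Du et al.~\cite{DKC} handle general constraints. Their bounds do not concern \SAQM{} or a prescribed allocation. The result closest to our argument is~\cite[Lemma~1]{DKC}, which bounds the widest confidence interval of a particular design through a smallest eigenvalue. What we add is that, for sets of size $k$, a bound of this kind loses only a constant factor in the setting of~\cite{KXMHS}.

\paragraph{Our Contribution.}
(i) We replace the whole D$k$S analysis by a three-line eigenvalue estimate (Theorem~\ref{thm:approx}).

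(ii) We deduce the sample complexity of \SAQM{} (Theorem~\ref{thm:main}) and its extension to general decision classes (Proposition~\ref{prop:general}). The complete proof is in Appendices~\ref{app:approx}--\ref{app:main}, and the only result it quotes is Hoeffding's inequality.

(iii) We clarify how $O(P)$ must be read. An additive start-up cost is always needed. If the approximation ratio in the stopping rule is set by the formula of~\cite{KXMHS}, then also the constant depends on the allocation, and the second logarithm in~\eqref{eq:P} needs a larger coefficient (Appendix~\ref{app:examples}). With another valid ratio, \SAQM{} achieves $O(P)$ plus the start-up cost, with a constant independent of the allocation (Theorem~\ref{thm:uniform}). The proof in (ii) does not depend on these supplements.

\section{Preliminaries}

\paragraph{Problem definition.}
Let $2\le k<n$, and let $\cM$ be the class of the $K$ subsets of $[n]$ of size $k$. Write $\chi_M$ for the indicator vector of $M$, and $\theta(M)=\chi_M^\top\theta$, where $\theta\in\mathbb R^n$ is unknown. Pulling $M_t$ in round $t$ yields $y_t=\theta(M_t)+\eta_t$. The noise $\eta_t$ is a sum of $k$ zero-mean terms in $[-R,R]$, drawn independently of the other rounds. Let $M^*$ maximize $\theta(M)$, and put $\Delta_{\min}=\min_{M\ne M^*}(\theta(M^*)-\theta(M))$. Fix $\varepsilon>0$ and $\delta\in(0,1)$. A super-arm $M$ is \emph{$\varepsilon$-optimal} if $\theta(M)\ge\theta(M^*)-\varepsilon$.

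\paragraph{Technical tools.}
For a positive definite matrix $W$, let $\|x\|_W=\sqrt{x^\top Wx}$ and $\kappa(W)=\lmax(W)/\lmin(W)$. The least-squares estimator is $\thh=A_t^{-1}\sum_{i\le t}y_i\chi_{M_i}$, where $A_t=\sum_{i\le t}\chi_{M_i}\chi_{M_i}^\top$. An \emph{allocation} is a probability vector $p$ on $\cM$ whose design matrix $\Lambda=\sum_Mp_M\chi_M\chi_M^\top$ is nonsingular. We associate with it
\[
\rho=\max_{M\in\cM}\|\chi_M\|_{\Lambda^{-1}}^2,\qquad
\He=\frac{\rho}{(\Delta_{\min}+\varepsilon)^2},\qquad
\gamma=\frac{\kappa(\Lambda)}{k},\qquad
m=n+|\supp(p)|.
\]
The notation $O(P)$ in~\cite{KXMHS} hides $R$ and the constant in the estimate $\kappa(A_t)=O(k)$ of~\cite[Lemma~7]{KXMHS}. The constant obtained there is at least $1/\lmin(\Lambda)$, which is at least $\max\{\gamma,n/k\}$ because $\tr\Lambda=k$. Our theorems display these quantities, and their implied constants are absolute.

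We use Hoeffding's inequality~\cite{Hoe} in the following form. If $\eta_i\in[-\sigma,\sigma]$ are independent with mean zero, then $\Pr[\,|\sum_ia_i\eta_i|>C\|a\|_2\,]\le2e^{-C^2/(2\sigma^2)}$ for every fixed vector $a$ and every $C>0$.

\section{Confidence Ellipsoid Maximization}

The stopping rule needs an upper bound on
\[
w_t=\max_{M\in\cM}\|\chi_M\|_{A_t^{-1}}.
\]
Computing $w_t$ is called \emph{confidence ellipsoid maximization} (CEM). The following estimates are all that we need about it.

\begin{theorem}\label{thm:approx}
\textup{(a)} For every positive definite $W$ and every $M\in\cM$, we have $k\lmin(W)\le\|\chi_M\|_W^2\le k\lmax(W)$.

\textup{(b)} Every allocation satisfies $\rho\le k/\lmin(\Lambda)\le\gamma\rho$.
\end{theorem}

By (a), \emph{every} super-arm is a $1/\kappa(W)$-approximate maximizer of $\|\chi_M\|_W^2$. This already implies~\cite[Theorem~1]{KXMHS}, which gives the ratio $\aDkS/((k-1)\kappa(W))$ for the super-arm found by a D$k$S oracle of ratio $\aDkS\le1$. Part (b) says that the upper bound in (a) is much more accurate for design matrices: it loses a factor of only $\kappa(\Lambda)/k$.

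\section{Main Algorithm}

\paragraph{Static algorithm.}
We recall \SAQM{}~\cite[Algorithm~2]{KXMHS}. Let $T_M(t)$ count the pulls of $M$ in the first $t$ rounds. After $n$ initial pulls from $\supp(p)$, the algorithm pulls in round $t$ a super-arm of $\supp(p)$ that minimizes $T_M(t-1)/p_M$. The initial pulls and the tie-breaking are fixed in advance. In each round with $A_t$ nonsingular, it computes a maximizer $\Mh$ of $\thh(M)$ and an approximate solution $M_t'$ of CEM, with value $Z_t=\|\chi_{M'_t}\|_{A_t^{-1}}$. It stops and returns $\Mh$ if\footnote{The pseudocode of~\cite{KXMHS} also places a factor $C_t$ inside $Z_t$. We count this factor once, as the proofs there do.}
\begin{equation}\label{eq:stop}
\thh(\Mh)-C_t\|\chi_{\Mh}\|_{A_t^{-1}}\ \ge\ \max_{M\ne\Mh}\thh(M)+C_tU_t-\varepsilon,
\qquad U_t=\frac{Z_t}{\alpha_t},
\end{equation}
where $C_t^2=8k^2R^2\log(c't^2K/\delta)$ and $c'=6/\pi^2$. Let $T$ be the stopping round.

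The parameter $\alpha_t>0$ is an approximation ratio for $M'_t$. We call it \emph{valid} if $\alpha_t\le Z_t/w_t$, that is, if $U_t\ge w_t$. Theorem~\ref{thm:approx}(a) with $W=A_t^{-1}$ gives two valid values:
\[
\aD:=\sqrt{\frac{\aDkS}{(k-1)\kappa(A_t)}}\quad\le\quad
\aS:=Z_t\sqrt{\frac{\lmin(A_t)}{k}}\quad\le\quad\frac{Z_t}{w_t}.
\]
The first is the value suggested in~\cite{KXMHS}. The second is no harder to compute.

\paragraph{Sample complexity.}
Put $h=k^2R^2\He$ and $F(b)=bh\bigl(k\log(n/\delta)+\log(1+bh)\bigr)$.

\begin{theorem}\label{thm:main}
Run \SAQM{} on any instance, with any allocation and any valid ratios $\alpha_t\ge\aD$. With probability at least $1-\delta$, it returns an $\varepsilon$-optimal super-arm and
\begin{equation}\label{eq:D}
T=O\bigl(mn/k+F(\gamma k^2/\aDkS)\bigr).
\end{equation}
If $\alpha_t\ge\aS$ for all $t$, in particular if $\alpha_t$ is the exact ratio $Z_t/w_t$, the same holds with
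\begin{equation}\label{eq:S}
T=O\bigl(m+F(\gamma)\bigr).
\end{equation}
\end{theorem}

To compare with~\eqref{eq:P}, treat $R$ and $\gamma$ as constants, as in~\cite{KXMHS}. Then~\eqref{eq:S} reads
\[
T=O\Bigl(m+k^2\He\Bigl(k\log\frac n\delta+\log(1+k^2\He)\Bigr)\Bigr)=O(m+P).
\]
The last step holds because $x=k^2\He$ satisfies $x\log(1+x)\le1+x\log x$ and is smaller than the argument of the second logarithm in~\eqref{eq:P}. This is the main theorem of~\cite{KXMHS}, with $k$ in place of $n^{1/4}k^3$.

For $\alpha_t=\aD$, insert the value $\aDkS=\Omega(n^{-1/4})$ used in~\cite{KXMHS}.\footnote{In polynomial time, \cite{BCCFV} gives any fixed exponent above $1/4$. This does not affect~\eqref{eq:S}.} The second term of~\eqref{eq:D} becomes
\[
O\Bigl(k^2\He\Bigl(n^{1/4}k^3\log\frac n\delta+n^{1/4}k^2\log(1+\He)\Bigr)\Bigr).
\]
This matches~\eqref{eq:P} whenever $\He\le(n/\delta)^{O(k)}$. In general it differs by the coefficient $n^{1/4}k^2$ of the last logarithm. The original proof produces the same coefficient, in the form $(3+1/\alpha_T)^2$, and then absorbs it into an $O(\cdot)$. Appendix~\ref{app:examples} shows that no bounded coefficient is correct for $\aD$.

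Theorem~\ref{thm:main} follows from an explicit bound that holds for general decision classes.

\begin{proposition}\label{prop:general}
Let $\cM$ be any class of $K\ge2$ subsets of $[n]$ of size at most $k$, and let $p$ be an allocation. Suppose that the ratios $\alpha_t$ are valid and that, for some $m_0\ge m$ and $\beta\ge1$,
\begin{equation}\label{eq:hyp}
U_t\le\beta\sqrt{\rho/(t-m_0)}\qquad\text{for all }t>m_0.
\end{equation}
Put $B=8(3+\beta)^2h$ and $L=\log(c'K/\delta)$. With probability at least $1-\delta$, \SAQM{} returns an $\varepsilon$-optimal set and
\[
T\le\bigl\lceil m_0+BL+4B\log(m_0+BL+4B)\bigr\rceil.
\]
If $\alpha_t\ge\alpha$ for all $t>m_0$, then~\eqref{eq:hyp} holds with $\beta=1/\alpha$.
\end{proposition}

With $m_0=m$ and $\beta=1/\alpha$, we recover~\cite[Corollary~1]{KXMHS} with its exact leading term $BL$, subject to the same corrections of the remainder.

\paragraph{Ill-conditioned allocations.}
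The dependence on $\gamma$ can be removed by a third choice of $\alpha_t$.

\begin{theorem}\label{thm:uniform}
For every allocation there are valid ratios $\alpha_t$, computable in $O(n^2)$ time per round after a set-up polynomial in $m$, with the following property. On any instance, with probability at least $1-\delta$, \SAQM{} returns an $\varepsilon$-optimal super-arm and
\[
T=O\bigl(m+h\bigl(k^3\log(n/\delta)+\log(1+h)\bigr)\bigr).
\]
In particular, $T=O(m+P)$ with a constant that depends only on $R$.
\end{theorem}

\paragraph{Computation time.}
Apart from computing $U_t$, a round takes $O(n^2)$ time. Indeed, $A_t^{-1}$ changes by a rank-one update, a heap gives the next pull, and sorting $\thh$ gives the two best super-arms. For $\aS$ and for the ratios of Theorem~\ref{thm:uniform}, the value $Z_t$ cancels from $U_t$, so the D$k$S oracle need not be called.

\section{Conclusion}
We derived the sample complexity of \SAQM{} from an elementary eigenvalue estimate, a rounding bound and Hoeffding's inequality. When the design matrix has condition number $O(k)$, one eigenvalue gives the value of CEM up to a constant factor. The densest $k$-subgraph problem, and with it the factor $n^{1/4}$, can therefore be removed from both the analysis and the algorithm.

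\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

\begin{proof}
Part (a) holds because $\|\chi_M\|_2^2=k$, and it gives $\rho\le k/\lmin(\Lambda)$. Averaging over $p$, and testing $\Lambda$ on the all-ones vector, we get
\begin{equation}\label{eq:two}
\rho\ge\sum_Mp_M\chi_M^\top\Lambda^{-1}\chi_M=\tr(\Lambda^{-1}\Lambda)=n,
\qquad
\lmax(\Lambda)\ge\frac{\mathbf 1^\top\Lambda\mathbf 1}{n}=\frac{k^2}{n}.
\end{equation}
Hence $k/\lmin(\Lambda)=\gamma k^2/\lmax(\Lambda)\le\gamma n\le\gamma\rho$.
\end{proof}

The inequality $\rho\ge n$ is the easy half of the Kiefer--Wolfowitz theorem~\cite{KW}. Note that (b) implies $\gamma\ge1$.

\subsection{Proof of Proposition~\ref{prop:general}}

The proof in~\cite{KXMHS} takes $A_t=t\Lambda$. We account for rounding by the standard apportionment argument (see~\cite[Chapter~12]{Puk}).

\begin{lemma}\label{lem:round}
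For $t>m$ we have $A_t\succeq(t-m)\Lambda$, and hence $w_t\le\sqrt{\rho/(t-m)}$.
\end{lemma}

\begin{proof}
Let $\mu=\min_{M\in\supp(p)}T_M(t)/p_M$. After round $n$, a super-arm is pulled only when its ratio is the current minimum, which is at most $\mu$. Thus
\begin{equation}\label{eq:count}
\mu p_M\le T_M(t)\le\mu p_M+1+T_M(n)\qquad(M\in\supp(p)).
\end{equation}
Summing the upper bounds gives $t\le\mu+m$, and the lower bounds give $A_t\succeq\mu\Lambda$.
\end{proof}

The confidence event below is that of~\cite[Proposition~1]{SLM}, and the comparison of confidence bounds follows~\cite{KXMHS}.

\begin{proof}[Proof of Proposition~\ref{prop:general}]
The last assertion follows from $Z_t\le w_t$ and Lemma~\ref{lem:round}.

\emph{Confidence.} We have $\thh(M)-\theta(M)=\sum_{i\le t}a_i\eta_i$, where the numbers $a_i=\chi_M^\top A_t^{-1}\chi_{M_i}$ are deterministic and $\|a\|_2=\|\chi_M\|_{A_t^{-1}}$. Put $u=\delta/(c't^2K)$, so that $u\le1/4$ for $t\ge2$. By Hoeffding's inequality with $\sigma=kR$, the bound
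\begin{equation}\label{eq:conf}
|\thh(M)-\theta(M)|\le C_t\|\chi_M\|_{A_t^{-1}}
\end{equation}
fails with probability at most $2u^4\le\delta/(t^2K)$. So with probability at least $1-\delta$ it holds for all $M$ and all $t\ge2$ with $A_t$ nonsingular. Assume this from now on.

\emph{Correctness.} If the algorithm stops with $\Mh\ne M^*$, then \eqref{eq:conf}, \eqref{eq:stop} and $U_t\ge w_t$ give
\[
\theta(\Mh)\ge\thh(M^*)+C_tw_t-\varepsilon\ge\theta(M^*)-\varepsilon.
\]

\emph{Termination.} Passing from $\theta$ to $\thh$ moves the value of each super-arm by at most $C_tw_t$. It therefore moves the largest value, and the second largest value, by at most $C_tw_t$. So the two largest estimates differ by at least $\Delta_{\min}-2C_tw_t$, and~\eqref{eq:stop} holds once $C_t(3w_t+U_t)\le\Delta_{\min}+\varepsilon$. By Lemma~\ref{lem:round} and~\eqref{eq:hyp}, it suffices that
\[
t-m_0\ge(3+\beta)^2C_t^2\He=BL+2B\log t.
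\]
Let $z=m_0+BL+4B$ and $t=\lceil m_0+BL+4B\log z\rceil$. Since $L>0$ and $z\ge3$, we have $t\le z\log z+1\le z^2$. Hence $2B\log t\le4B\log z$, and this $t$ satisfies the inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We have $m_0+BL+4B\le(m_0+L+4)(1+B)$ and $K\le n^k$. So for $m_0\le2K^2$, Proposition~\ref{prop:general} gives
\begin{equation}\label{eq:simple}
T=O\bigl(m_0+F(\beta^2)\bigr).
\end{equation}
Every $m_0$ used below is in this range, because $3\le n\le K$ and $m\le2K$.

If $\alpha_t\ge\aS$, then Lemma~\ref{lem:round} and Theorem~\ref{thm:approx}(b) give, for $t>m$,
\[
U_t^2\le\frac{k}{\lmin(A_t)}\le\frac{k}{(t-m)\lmin(\Lambda)}\le\frac{\gamma\rho}{t-m}.
\]
Taking $m_0=m$ and $\beta^2=\gamma$ proves~\eqref{eq:S}.

For~\eqref{eq:D}, let $t>m_0=m+mn/k$. The positive semidefinite matrix $A_t-(t-m)\Lambda$ has trace $km$, which is at most $(t-m)\lmax(\Lambda)$ by~\eqref{eq:two}. Hence $\kappa(A_t)\le2\kappa(\Lambda)=2\gamma k$. Thus $\alpha_t\ge\aD\ge1/\beta$ with $\beta^2=2\gamma k^2/\aDkS$, and~\eqref{eq:simple} gives~\eqref{eq:D}.
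\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

We use a diagonal bound, as in~\cite[Appendix~A]{KXMHS}, and analyze it through the $k$-subsets of a $(k+1)$-set, which are also used in~\cite{AAQU}.

\begin{proof}
During the set-up, choose $n$ linearly independent initial pulls and invert $A_n$ and $\Lambda$. In each round $t\le K$, evaluate $\|\chi_M\|_{\Lambda^{-1}}$ for the $t$-th super-arm in lexicographic order. Then $\rho$ is known if the run lasts $K$ rounds. Let $e_1,\dots,e_n$ be the unit vectors, and set $\alpha_t=Z_t/U_t$ with
\[
U_t=k\max_i\|e_i\|_{A_t^{-1}}\quad(t\le m+K),\qquad U_t=\sqrt{\rho/(t-m)}\quad(t>m+K).
\]
This takes $O(n^2)$ time per round. The ratios are valid by the triangle inequality and Lemma~\ref{lem:round}.

For a set $S$ of size $k+1$ containing $i$,
\[
ke_i=\sum_{j\in S\setminus\{i\}}\chi_{S\setminus\{j\}}-(k-1)\chi_{S\setminus\{i\}},
\]
so $\|e_i\|_{A_t^{-1}}\le2w_t$. Therefore~\eqref{eq:hyp} holds both for $(m_0,\beta)=(m,2k)$ and for $(m_0,\beta)=(m+K,1)$. If $h\le K$, apply~\eqref{eq:simple} to the first pair and use $\log(1+4k^2h)=O(k\log n)$. If $h>K$, apply it to the second pair and use $m_0\le m+h$.
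\end{proof}

\section{Necessity of the Qualifications}\label{app:examples}

In these examples $R=1$ and the noise is zero. Then $\thh=\theta$, and stopping requires
\begin{equation}\label{eq:need}
C_TU_T\le\Delta_{\min}+\varepsilon.
\end{equation}
Applying~\eqref{eq:two} to the design matrix $A_t/t$ gives $w_t^2\ge n/t$. So for $\alpha_t=\aD$, Theorem~\ref{thm:approx}(a) yields
\begin{equation}\label{eq:lower}
U_t^2\ge\frac{k(k-1)}{\lmin(A_t)}\ge(k-1)w_t^2\ge\frac{(k-1)n}{t}.
\end{equation}
In the first two examples, $n=2k$ and $p$ is uniform on $\cM$. Then $\rho=n$ by symmetry. The eigenvalues of $\Lambda$ are $k^2/n$ and $k^2/(n(n-1))$, so $\gamma<2$.

\paragraph{The start-up cost, for every valid ratio.}
Break ties in favor of the $K/2$ super-arms that avoid arm $n$. For $t\le K/2$, only the initial pulls can contain that arm. For $M\ni n$ we then have $1=\chi_M^\top e_n\le w_t\|e_n\|_{A_t}\le w_t\sqrt n$. Take $\Delta_{\min}+\varepsilon=n^{-1/2}$. Since $C_t>1$, condition~\eqref{eq:need} forces $T>K/2\ge m/4$. However, $\He=n^2$, so $P$ is polynomial in $n$ for fixed $\delta$.

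\paragraph{The second logarithm, for $\aD$.}
We have $C_T^2\ge16k^2\log T$. So \eqref{eq:need} and~\eqref{eq:lower} give $T\ge16(k-1)k^2\He\log T$, and in particular $T\ge\He$. As $\He\to\infty$ with $k$ and $\delta$ fixed, $P=(2+o(1))k^2\He\log\He$. Hence $\liminf T/P\ge8(k-1)$, which is unbounded in $k$ although $\gamma<2$.

\paragraph{The dependence on the allocation, for $\aD$.}
Let $k=2$ and let $n$ be even. Let $p$ be uniform on the $s$ edges of a balanced complete bipartite graph with one extra edge $f$ inside a side. Any two vertices are joined by a walk of odd length at most $5$. So every $\chi_M$ is an alternating sum of at most five edge vectors. Each edge vector has squared $\Lambda^{-1}$-norm at most $s$, and thus $\rho\le25s$.

Let $\delta\to0$. Then $T\to\infty$ by \eqref{eq:need} and~\eqref{eq:lower}. Since $\mu\le t$ in~\eqref{eq:count}, eventually $T_f(T)\le2T/s$. Testing $A_T$ on the $\pm1$ vector of the bipartition gives $\lmin(A_T)\le4T_f(T)/n\le8T/(ns)$. By~\eqref{eq:lower}, $U_T^2\ge n\rho/(100T)$, and so $T=\Omega(n\He\log(1/\delta))$ by~\eqref{eq:need}. In the same limit, $P=O(n^{1/4}\He\log(1/\delta))$. Hence $\liminf T/P=\Omega(n^{3/4})$.

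\end{document}
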